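# Five Dimensions Suffice for Interval Reasoning in Continuous t-norm Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagin, Riegel, and Gray gave a complete axiomatization for sentences that constrain the joint values of several formulas of a real-valued logic. The number of formulas in a sentence is its dimension. Their completeness proof passes through sentences of unbounded dimension, even when the premises and the conclusion are one-dimensional. We ask how many dimensions a proof needs, and we answer the question for the logic of every continuous t-norm. Assume that each of finitely many premises, and the conclusion, confines one formula to a finite union of intervals. Then every valid implication has a proof of dimension five. Five is optimal for every continuous t-norm except that of Gödel logic, where the optimal number is four. In Gödel logic, four dimensions still suffice for one-dimensional sentences with arbitrary sets of values. For every other continuous t-norm no constant suffices for such sentences, even if each premise allows only a convergent sequence of values and its limit.

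**Significance.** A system that reasons with bounds on truth values must decide how many values to track jointly. For unweighted continuous t-norm logics, five at a time is enough for complete inference, provided that the system may introduce auxiliary formulas.

---

Knowledge about a real-valued formula often takes the form of a set in which its value lies. Recording such sets one formula at a time loses information, because the values of different formulas are correlated. Fagin, Riegel, and Gray [1] therefore introduced *multi-dimensional sentences*, or *MD-sentences*. The sentence $(\sigma_1,\dots,\sigma_k;S)$ asserts that the tuple of values of $\sigma_1,\dots,\sigma_k$ belongs to $S$. They showed that one axiom and six rules derive every consequence of a finite set of these sentences.

Their proof gathers all subformulas of the problem into a single sentence, whose set then describes every model of the premises. All of the difficulty is thus placed inside operations on one set of very high dimension. It is natural to ask whether this can be avoided. Can every valid implication between one-dimensional sentences be proved by steps that each involve only a few values?

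There is reason to doubt it. The rules of [1] are essentially the rules of constraint propagation, and propagation of bounded width is incomplete for constraint satisfaction [9]. However, an MD-proof may introduce new formulas, and one new formula can summarize many old ones. The answer therefore depends both on the connectives and on the sets $S$.

**This paper.** The *dimension* of a proof is the largest dimension of a sentence in it. An *interval sentence* is a sentence $(\sigma;S)$ where $S$ is a finite union of intervals. The intervals may be open, closed, half-open, or single points, and their endpoints may be any reals. The table gives the least proof dimension that suffices for all valid implications with finitely many premises.

| Premises and conclusion | Gödel logic | Every other continuous t-norm |
|---|---|---|
| Interval sentences | 4 | 5 |
| One-dimensional sentences | 4 | no bound |
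| Sentences of dimension at most two | no bound | no bound |

We point out three features.

1. The bound of five is uniform. It covers Łukasiewicz logic, product logic, and all finite or infinite ordinal sums. It needs no truth constants, although the endpoints of the intervals are in general not definable by formulas.
2. Both constants are forced by familiar laws. Commutativity of conjunction never has a proof of dimension three. Associativity has a proof of dimension four only in Gödel logic.
3. Outside Gödel logic, the worst case for one-dimensional sentences in $n\ge2$ atomic propositions lies between $n+1$ and $n+3$. So with arbitrary sets, no choice of auxiliary formulas does much better than carrying all the atomic propositions through the proof.

**Overview.** Section 1 recalls the system of [1], and Section 2 collects the algebra we need. In Section 3 we prove completeness in dimension five, and in Section 4 we treat Gödel logic. In Section 5 we show that the constants are optimal. Section 6 deals with arbitrary sets. In Section 7 we discuss related work.

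## 1. Models, sentences, and proofs

Fix a *continuous t-norm* $f_{\&}$, that is, a continuous, commutative, associative, monotone operation on $[0,1]$ with unit 1. Formulas are built from countably many atomic propositions by the connectives $\&,\to,\neg,\sqcap,\sqcup$, where
$$f_\to(x,y)=\max\{z: f_{\&}(x,z)\le y\},\quad f_\neg(x)=f_\to(x,0),\quad f_\sqcap=\min,\quad f_\sqcup=\max .$$
Gödel logic is the case $f_{\&}=\min$. We write $\top$ for $A\to A$ and $\bot$ for $\neg\top$, where $A$ is a fixed atomic proposition.

A *model* gives each atomic proposition, and hence each formula, a value in $[0,1]$. In a sentence $(\sigma_1,\dots,\sigma_k;S)$, the distinct formulas $\sigma_i$ are the *components*, and $S\subseteq[0,1]^k$ is the *information set*. Throughout, $\Gamma$ is a finite set of sentences, and $\Gamma\vDash\gamma$ means that $\gamma$ holds in all models of $\Gamma$.

An *assignment* on a finite set $X$ of formulas is any function $X\to[0,1]$. It is *good* if it obeys the truth function of a connective whenever a formula and its immediate subformulas all lie in $X$. If $X$ is closed under subformulas, every good assignment on $X$ comes from a model.

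The system of [1] consists of the following, in its original numbering.

1. The axiom $(\sigma;[0,1])$.
2. Permute the components.
3. Add new components, with no constraint on their values.
4. Intersect the information sets of two sentences with the same components.
5. Project onto a nonempty initial segment of the components.
6. Enlarge the information set.
7. Delete the tuples that are not good.

We write $\Gamma\vdash_k\gamma$ if $\gamma$ has a proof from $\Gamma$ of dimension at most $k$.

We often write a sentence as a bracketed condition, in which each formula stands for its value. Thus $[(\sigma\&\tau)\le\upsilon]$ has the two components $\sigma\&\tau$ and $\upsilon$, whereas $[f_{\&}(\sigma,\tau)\le\upsilon]$ has the three components $\sigma,\tau,\upsilon$. A formula named twice counts once. Inside brackets, $\lor$ is the classical "or".

**Lemma 1.1.** *Let $X$ be a set of at most $k$ formulas that contains the components of $\gamma_1,\dots,\gamma_m,\gamma$. If every good assignment on $X$ that satisfies $\gamma_1,\dots,\gamma_m$ satisfies $\gamma$, then $\{\gamma_1,\dots,\gamma_m\}\vdash_k\gamma$.*

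**Proof.** Extend each $\gamma_i$ (or an axiom, if $m=0$) to $X$, intersect, and apply Rule 7. Then project onto the components of $\gamma$ and apply Rule 6, permuting where needed. ∎

We call this a *step on $X$*.

## 2. The algebra of provable inequalities

A *BL-algebra* [3] is a bounded lattice with a commutative monoid operation $\&$, whose unit is the top element 1, and an operation $\to$, such that
$$x\&y\le z\iff x\le y\to z,\qquad x\sqcap y=x\&(x\to y),\qquad (x\to y)\sqcup(y\to x)=1 .$$
These laws are called residuation, divisibility, and prelinearity. We put $\neg x=x\to0$. A *BL-chain* is a totally ordered BL-algebra, such as $[0,1]$ with our operations. A *Gödel algebra* is a BL-algebra in which $\&$ is $\sqcap$.

Write $\sigma\preceq_k\tau$ if $\vdash_k[\sigma\le\tau]$, and write $\sigma\sim_k\tau$ if this holds in both directions.

**Lemma 2.1.**

*(a) Let $t(x,y)$ be a term with truth function $f_t$, and let $\upsilon$ be the formula $t(\sigma,\tau)$. Then $\vdash_5[\upsilon=f_t(\sigma,\tau)]$.*

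*(b) The formulas modulo $\sim_5$, ordered by $\preceq_5$, form a BL-algebra.*

*(c) In Gödel logic, the formulas modulo $\sim_4$, ordered by $\preceq_4$, form a Gödel algebra.*

**Proof.** Call the sentence in (a) the *graph* of $\upsilon$ over $\sigma,\tau$. We use induction on $t$. If $\upsilon$ is $\upsilon_1\,\alpha\,\upsilon_2$, its graph follows from those of $\upsilon_1$ and $\upsilon_2$ by a step on $\{\sigma,\tau,\upsilon_1,\upsilon_2,\upsilon\}$. Negation is similar.

For (b) and (c), we first check that everything but associativity needs only steps on four formulas.

Transitivity is one step. Suppose $\sigma\sim_k\sigma'$. A step on $\{\sigma,\sigma',\tau,\sigma\alpha\tau\}$ gives $[(\sigma\alpha\tau)=f_\alpha(\sigma',\tau)]$, and a step on $\{\sigma',\tau,\sigma\alpha\tau,\sigma'\alpha\tau\}$ gives $\sigma\alpha\tau\sim_k\sigma'\alpha\tau$. The second argument and negation are similar, so $\sim_k$ is a congruence.

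Single steps show that $\sqcap$ and $\sqcup$ give greatest lower bounds and least upper bounds. From $[\top=1]$ and $[\bot=0]$ we obtain the lattice bounds, the unit law, and $\neg\sigma\sim_k\sigma\to\bot$.

For residuation, one step passes in either direction between $[(\sigma\&\tau)\le\upsilon]$ and $[f_{\&}(\sigma,\tau)\le\upsilon]$. Another passes between the latter and $[\sigma\le(\tau\to\upsilon)]$. For commutativity and divisibility, one step gives the graph of each side, and one more compares the two sides. A step on $\{\sigma,\tau,\sigma\to\tau,\tau\to\sigma\}$ gives
$$[(\sigma\to\tau)=1\ \lor\ (\tau\to\sigma)=1],\tag{1}$$
and prelinearity follows.

In Gödel logic $\sigma\&\tau\sim_4\sigma\sqcap\tau$, so associativity follows from the lattice laws. This proves (c). In general, a step on five formulas gives the graph of $(\sigma\&\tau)\&\upsilon$ over $\sigma,\tau,\upsilon$. A second gives the graph of $\sigma\&(\tau\&\upsilon)$, and a third compares them. This proves (b). ∎

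We use the following known description of BL-chains. It combines the decomposition theorem of Aglianò and Montagna [4] with the description of its summands [5, 6].

**Structure of BL-chains.** *The elements below 1 in a BL-chain are partitioned into convex sets, called* blocks. *If $x$ lies in a lower block than $y$, then $x\&y=x$ and $y\to x=x$. For each block $W$ there are a totally ordered abelian group $H$ and an order-reversing bijection, called a* coordinate, *from $W\cup\{1\}$ onto either $H^{\ge0}$ or an interval $[0,u]$ of $H$. In coordinates, $x\to y$ becomes $y\ominus x=\max(0,y-x)$. Also, $x\&y$ becomes $x\oplus y$, which is $x+y$ in the first case and $\min(u,x+y)$ in the second.*

We call $W$ *unbounded* in the first case and *bounded* in the second. An unbounded block has no idempotent, and a bounded block has just one, with coordinate $u$. Direct calculation shows that for $x,y<1$,
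$$x,y\text{ lie in the same block}\iff (x\to y)\to y=(y\to x)\to x.\tag{2}$$

For a continuous t-norm, the Mostert–Shields theorem [7] says that the range $V$ of each coordinate can be taken to be $\{0,1\}$, $[0,1]$, or $[0,\infty)$. The logic is Gödel logic exactly when every block is of the first kind, that is, a singleton.

We also need a form of Farkas' lemma.

**Lemma 2.2.** *Let $H$ be a finitely generated torsion-free abelian group. Let $C$ be a submonoid such that $mv\in C$ implies $v\in C$ for all integers $m\ge1$. Let $F\subseteq H$ be finite. Then there is a homomorphism $d:H\to\mathbb R$ that is nonnegative on $F\cap C$, and that vanishes at $v\in F$ only if both $v$ and $-v$ lie in $C$.*

**Proof.** The homomorphisms that are nonnegative on $F\cap C$ form a convex cone. Suppose that all of them vanish at $v$. By Farkas' lemma, $v$ and $-v$ are then nonnegative rational combinations of $F\cap C$, so both lie in $C$. For each remaining $v\in F$, the cone is not contained in the hyperplane $d(v)=0$. A convex set is not covered by finitely many hyperplanes none of which contains it. ∎

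## 3. Completeness in dimension five

In this section $\Gamma$ consists of interval sentences, $\gamma=(\rho;T)$ is an interval sentence, and $\Gamma\nvdash_5\gamma$. We shall construct a model of $\Gamma$ that violates $\gamma$.

We reserve one dimension for $\rho$ and one for a formula that records the current case assumptions. The remaining three let us control the subalgebras generated by two formulas. We then show that, for interval sentences, this local information can be assembled into a model.

### A maximal set of assumptions

Write $\theta\Rightarrow\eta$ if $\Gamma\vdash_5[\rho\in T\lor\theta<1\lor\eta=1]$. By Lemma 1.1, this relation contains $\preceq_5$ and is transitive. If $\theta\Rightarrow\eta$ and $\theta\Rightarrow\eta'$, then $\theta\Rightarrow\eta\&\eta'$, by a step on $\{\rho,\theta,\eta,\eta',\eta\&\eta'\}$. Since $\Gamma\nvdash_5\gamma$, we do not have $\top\Rightarrow\bot$.

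Hence the set $\{\eta:\top\Rightarrow\eta\}$ contains $\top$, omits $\bot$, and is closed under $\&$ and $\Rightarrow$. By Zorn's lemma, fix a maximal set $P$ with these properties.

Let us say that a condition $\delta$ on one or two formulas is *forced* if, for some $\theta\in P$,
$$\Gamma\vdash_5[\rho\in T\lor\theta<1\lor\delta].$$

**Lemma 3.1.**

*(a) Let $|X|\le3$, and let $\delta$ be a condition on one or two members of $X$. Suppose that, for good assignments on $X$, the condition $\delta$ follows from finitely many conditions on members of $X$, each of which is forced or provable from $\Gamma$ in dimension five. Then $\delta$ is forced.*

*(b) No condition with empty information set is forced.*

*(c) If $\sigma\in P$, then $\sigma=1$ is forced. If $\sigma\notin P$, then $\sigma<1$ is forced.*

**Proof.** (a) A witness $\theta$ for a forced condition may be replaced by any $\theta'\in P$ with $\theta'\preceq_5\theta$. This takes a step on $\rho,\theta,\theta'$ and at most two more formulas. So finitely many forced conditions have a common witness $\theta$, the conjunction of their witnesses. Now take a step on $X\cup\{\rho,\theta\}$.

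(b) Otherwise $\theta\Rightarrow\bot$ for some $\theta\in P$.

(c) If $\sigma\in P$, take $\theta=\sigma$. Suppose $\sigma\notin P$. The set
$$\{\eta:\theta\&\sigma\Rightarrow\eta\text{ for some }\theta\in P\}$$
contains $P\cup\{\sigma\}$ and is closed under $\&$ and $\Rightarrow$. By maximality it contains $\bot$. So $\theta\&\sigma\Rightarrow\bot$ for some $\theta\in P$. A step on $\{\rho,\theta,\sigma,\theta\&\sigma,\bot\}$ now gives $[\rho\in T\lor\theta<1\lor\sigma<1]$. ∎

The set $P$ is a filter of the algebra in Lemma 2.1(b). Let $B$ be the quotient BL-algebra [3, Section 2.3], and let $\bar\sigma$ be the class of $\sigma$. Then $\bar\sigma=1$ exactly when $\sigma\in P$. By (1) and Lemma 3.1, one of $\sigma\to\tau$ and $\tau\to\sigma$ always lies in $P$. So $B$ is a BL-chain.

### Locally possible values

It is convenient to have infinitesimals. Fix an elementary extension ${}^*\mathbb R$ of the reals, in the language with all relations and functions, that is $\kappa$-saturated for some $\kappa>2^{2^{\aleph_0}}$. We write $x\approx y$ if $x-y$ is infinitesimal, and $\operatorname{st}x$ for the standard part of a finite $x$. By transfer, ${}^*[0,1]$ is a BL-chain. Each of its blocks has a coordinate onto ${}^*V$, for one of the three sets $V$ above.

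Define
$$D_\sigma=\bigcap\{{}^*S:\ \text{the condition }\sigma\in S\text{ is forced}\}.$$
By Lemma 3.1 and saturation, $D_\sigma$ is nonempty.

**Lemma 3.2.** *The set $D_\sigma$ depends only on $w=\bar\sigma$, so we may call it $D_w$. Let $w,w'\in B$, let $w''$ lie in the subalgebra that they generate, and let $s\in D_w$. Then this subalgebra has an embedding $\psi$ into ${}^*[0,1]$ with $\psi(w)=s$, $\psi(w')\in D_{w'}$, and $\psi(w'')\in D_{w''}$.*

**Proof.** Let $\upsilon=t(\sigma,\tau)$ and $s\in D_\sigma$. Suppose that $(\sigma,\tau)\in R$ and $\upsilon\in S$ are forced. By Lemmas 2.1(a) and 3.1(a), so is
$$\sigma\in\{x:\text{there is }y\text{ with }(x,y)\in R\text{ and }f_t(x,y)\in S\}.$$
Hence some $y$ satisfies $(s,y)\in{}^*R$ and $f_t(s,y)\in{}^*S$. The sets $R$ of this kind are closed under finite intersections, and so are the sets $S$. By saturation, a single $y=s'$ works for all of them. In particular, $s'\in D_\tau$ and $f_t(s,s')\in D_\upsilon$.

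Let $r(x,y)$ be any term. By Lemmas 2.1(a) and 3.1, the condition $f_r(\sigma,\tau)=1$ is forced if $r(\sigma,\tau)\in P$, and its negation is forced otherwise. So $r(\bar\sigma,\bar\tau)=1$ if and only if $f_r(s,s')=1$. Every equation $r_1=r_2$ can be written as $(r_1\to r_2)\&(r_2\to r_1)=1$. Thus $(\bar\sigma,\bar\tau)$ and $(s,s')$ satisfy the same equations, which gives the embedding.

If $\bar\sigma=\bar\tau$, then $s'=s$, so $D_\sigma\subseteq D_\tau$. Symmetry gives the first assertion. ∎

The next lemma is the key step. It is the only place where we use the assumption about intervals.

**Lemma 3.3.** *Let $W$ be a block of $B$, and let $\beta$ be a block of ${}^*[0,1]$ that meets $D_{w_0}$ for some $w_0\in W$. Let $E\subseteq W$ be finite. For $w\in E$, let $S_w$ be a finite union of real intervals with $D_w\subseteq{}^*S_w$. Then there is a strictly increasing map $h:E\cup\{1\}\to\beta\cup\{1\}$, with $h(1)=1$ and $h(w)\in{}^*S_w$ for $w\in E$, that preserves all equations $w\&w'=w''$ and $w\to w'=w''$ among members of $E\cup\{1\}$.*

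**Proof.** By (2), an embedding that sends one element of $W$ into $\beta$ does the same for every element of $W$ in its domain. So by Lemma 3.2, the set $D'_w=D_w\cap\beta$ is nonempty for every $w\in W$. If $\beta$ is a singleton, then injectivity shows that $W$ is a singleton, and Lemma 3.2 supplies $h$.

Otherwise we work in coordinates for the rest of the proof. We identify $\beta\cup\{1\}$ with ${}^*V$, where $V$ is $[0,1]$ or $[0,\infty)$. We identify $W\cup\{1\}$ with $H^{\ge0}$ or $[0,u]$, and we put $u=0$ in the unbounded case. We replace $H$ by the subgroup generated by $E\cup\{u\}$, and $W$ by its part in that subgroup. Embeddings preserve idempotence and its failure. So if $W$ is bounded, then $V=[0,1]$, $D'_u=\{1\}$, and $1\notin D'_w$ for $w\ne u$.

In coordinates, $\beta\cap{}^*S_w$ has the form ${}^*R_w$, where $R_w\subseteq V\setminus\{0\}$ is a finite union of real intervals. This is clear if $\beta$ contains a real number, since $\beta$ is then the extension of a real block. If not, the convex set $\beta$ contains no endpoint of $S_w$, so it lies inside ${}^*S_w$.

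*Step 1: passing to groups.* Lemma 3.2 has the following consequence.

> **(G)** Let $w,w'\in W$ and $x\in D'_w$, where some multiple of $w$ is at least $u$. Let $J$ be the group generated by $w,w',u$, and let $w''\in W\cap J$. Then there is an embedding of ordered groups $\psi:J\to{}^*\mathbb R$ with $\psi(w)=x$, $\psi(w')\in D'_{w'}$, and $\psi(w'')\in D'_{w''}$. In the bounded case, $\psi(u)=1$.

To see this, let $Q$ be the closure of $\{w,w'\}$ under $\oplus$ and $\ominus$.

In the unbounded case, $Q=J^{\ge0}$. The embedding from Lemma 3.2 is additive on $Q$, because a truncated sum would be a nonzero idempotent in its image. So it extends to $J$.

In the bounded case, $u\in Q$. We have $-v=(u\ominus v)-u$ and
$$v+v'=(v\oplus v')+\bigl(v\ominus(u\ominus v')\bigr),$$
where either the first summand is $u$ or the second is 0. These identities show that $Q+\mathbb Zu=J$, so that $Q=J\cap[0,u]$. They also show that $\psi(v+ju)=\psi(v)+j$ extends the embedding additively to $J$.

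In both cases the extension sends positive elements to positive elements. This proves (G).

*Step 2: choosing standard parts.* We find a convex subgroup $H_0$ containing $u$, and a weakly order-preserving homomorphism $\varphi:H_0\to\mathbb R$, with $\varphi(u)=1$ in the bounded case, such that:

> **(S)** If $w\in W\cap H_0$, then $D'_w$ contains some $x\approx\varphi(w)$. If $w\in W\setminus H_0$, then $D'_w$ contains an infinite element.

We use Hölder's theorem in the following form. If the multiples of $w>0$ are cofinal in a totally ordered abelian group, then exactly one weakly order-preserving homomorphism to $\mathbb R$ takes a given positive value at $w$.

Suppose first that some $D'_w$ contains an $x$ that is neither infinitesimal nor infinite. In the bounded case this holds, and we choose $w=u$. Let $H_0$ be the convex subgroup generated by $w$, and determine $\varphi$ by $\varphi(w)=\operatorname{st}x$. Apply (G) to $w$, $x$, and any $w'\in W$. If $w'\in H_0$, then $\operatorname{st}\psi(w')=\varphi(w')$ by uniqueness. If $w'\notin H_0$, then $\psi(w')$ is infinite. So (S) holds.

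Otherwise $W$ is unbounded. Let $H_0$ consist of 0 and those $\pm w$ for which $D'_w$ contains an infinitesimal. By (G), this property passes from $w$ to every positive element below a multiple of $w$. So $H_0$ is a convex subgroup, and (S) holds with $\varphi=0$.

*Step 3: the possible deviations.* The map $\varphi$ may identify distinct elements, and $\varphi(w)$ may be an excluded endpoint of $R_w$. So we must perturb $\varphi$.

Let $K=\ker\varphi+\mathbb Zu$. For each $v\in H_0$ we define a nonempty set $\Delta(v)\subseteq{}^*\mathbb R$.

- If $v\in K$, write $v=z+ju$ with $z\in\ker\varphi$. The element $z$ is unique. Let $\Delta(v)$ consist of all numbers with the same sign (negative, zero, or positive) as $z$.
- If $v\notin K$, write $v=\pm w+ju$ with $w\in W$. In the unbounded case take $w=|v|$. In the bounded case take the plus sign, and let $w$ be the residue of $v$ modulo $u$. We call $w$ the *representative* of $v$, and note that $\varphi(w)>0$. With the same choice of sign, put
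$$\Delta(v)=\{\pm(x-\varphi(w)):x\in D'_w,\ x\approx\varphi(w)\}.$$

These sets have the following property.

> **(D)** Let $v\in H_0\setminus K$, $c\in\Delta(v)$, and $v'\in H_0$. Let $v''$ lie in the group generated by $v,v'$. Then some homomorphism $d$ from that group to ${}^*\mathbb R$ satisfies $d(v)=c$, $d(v')\in\Delta(v')$, and $d(v'')\in\Delta(v'')$.

Indeed, apply (G) to the representatives of $v,v',v''$ and to the $x$ that yields $c$. Here, if $v'\in K$ we use $v+v'$ in its place, and if $v''\in K$ we use $v$. Put $d=\psi-\varphi$. By the uniqueness in Hölder's theorem, all values of $d$ are infinitesimal. Also $d(u)=0$. This gives the required memberships for elements outside $K$. They hold for elements of $K$ because $d$ agrees with the order embedding $\psi$ on $J\cap\ker\varphi$.

Now let
$$C=\{v\in H_0:\text{ every member of }\Delta(v)\text{ is nonnegative}\}.$$
We have $\Delta(-v)=-\Delta(v)$, and $mv\in C$ implies $v\in C$ for $m\ge1$. Both facts are immediate for $v\in K$, and both follow from (D) for $v\notin K$. Moreover $0,u,-u\in C$.

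We claim that $C$ is closed under addition. Let $v,v'\in C$.

- If $v+v'\notin K$, apply (D) to the triple $v+v',v,v'$. It expresses each member of $\Delta(v+v')$ as a sum of two nonnegative numbers.
- If $v+v'\in K$ and $v\notin K$, apply (D) to $v,v',v+v'$. One member of $\Delta(v+v')$ is then nonnegative, and all its members have the same sign.
- Otherwise all three elements lie in $K$, and the claim is immediate.

*Step 4: perturbing.* Let $F$ be the set of sums of at most three elements of $\pm(E\cup\{u\})$. Apply Lemma 2.2 to $H_0$, $C$, and $F\cap H_0$, to obtain $d:H_0\to\mathbb R$. Put $h_0=\varphi+\varepsilon d$, for a small real $\varepsilon>0$.

We have $d(u)=0$. If $v\in F\cap\ker\varphi$ is positive, then $v\in C$ and $-v\notin C$, so $d(v)>0$. Hence $h_0$ preserves signs on $F\cap H_0$ when $\varepsilon$ is small.

Let $w\in E\cap H_0$. Then $\Delta(w)$ has a member with the sign of $d(w)$. For if $d(w)<0$, then $w\notin C$. If $d(w)>0$, then $-w\notin C$. If $d(w)=0$, then $\pm w\in C$, so $\Delta(w)=\{0\}$.

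It follows that $D'_w$ contains some $x\approx\varphi(w)$ such that $x-\varphi(w)$ has the sign of $d(w)$. For $w\notin K$ this is the definition of $\Delta(w)$. For $w\in K$ there are three possibilities: $\varphi(w)=0$; or $w=u$; or $w<u$ and $\varphi(w)=1$. The element $x$ given by (S) satisfies $x>0$, $x=1$, or $x<1$, respectively, as required.

Since $x\in{}^*R_w$ and $R_w$ is a finite union of intervals, we conclude that $h_0(w)\in R_w$ for all small $\varepsilon$. Fix an $\varepsilon$ that meets all of these finitely many requirements.

If $H_0=H$, let $h=h_0$. Otherwise (S) shows that $V=[0,\infty)$, and that $R_w$ contains a ray for each $w\in E\setminus H_0$. The ordered group $H/H_0$ is finitely generated and torsion-free, hence free. So $h_0$ extends to a homomorphism on $H$. Lemma 2.2, applied to the nonnegative cone of $H/H_0$, gives a homomorphism $\xi:H\to\mathbb R$ that vanishes on $H_0$ and preserves signs on $F\setminus H_0$. Let $h=h_0+L\xi$ for a large real $L$.

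In either case, $h$ is additive, preserves signs on $F$, and sends each $w\in E$ into $R_w$. In the bounded case it sends $u$ to 1. It therefore preserves the order and all equations $w\oplus w'=w''$ and $w\ominus w'=w''$ on $E\cup\{0\}$. Translating back from coordinates proves the lemma. ∎

**Theorem 3.4.** *Assume the logic of any continuous t-norm. If $\Gamma\cup\{\gamma\}$ is a finite set of interval sentences and $\Gamma\vDash\gamma$, then $\Gamma\vdash_5\gamma$.*

**Proof.** Suppose $\Gamma\nvdash_5\gamma$, and keep the notation above. Let $G$ be the closure under subformulas of $\bot$, $\top$, and the components of $\Gamma\cup\{\gamma\}$. Let $E$ be the image of $G$ in $B$.

The members of $\Gamma$, the sentence $(\rho;[0,1]\setminus T)$, and the sentence $(\bot;\{0\})$ are all forced. For $w\in E$, let $S_w$ be the intersection of the information sets of those among them whose component has class $w$, or $[0,1]$ if there are none. Then $S_w$ is a finite union of intervals, and $D_w\subseteq{}^*S_w$.

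Let $W_1<\dots<W_m$ be the blocks that meet $E$, and choose $w_i\in W_i$. Start with any $s_1\in D_{w_1}$, and apply Lemma 3.2 successively to the pairs $w_i,w_{i+1}$. By (2), we obtain $s_i\in D_{w_i}$ lying in blocks $\beta_1<\dots<\beta_m$.

Apply Lemma 3.3 to each $W_i$, $\beta_i$, and $E\cap W_i$, and let $h$ be the union of the resulting maps. Since $D_1=\{1\}$, we have $h(w)\in{}^*S_w$ for all $w\in E$. In particular $h(0)=0$. The operations between different blocks are determined by the order of the blocks. So $h$ preserves the order and all equations in $\&$ and $\to$ on $E$, and hence also those in $\neg,\sqcap,\sqcup$.

Thus $\sigma\mapsto h(\bar\sigma)$ is a good assignment on $G$, with values in ${}^*[0,1]$, that satisfies $\Gamma$ and violates $\gamma$. By transfer there is such an assignment with real values. It comes from a model, so $\Gamma\nvDash\gamma$. ∎

The decision procedure of [1] concerns *interval-based* sentences, whose information sets are products of finite unions of rational intervals. Such premises can be projected onto their components, and such a conclusion can be assembled from its components. So a valid implication between interval-based sentences of dimension at most $k$ has a proof of dimension at most $\max(5,k)$.

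These proofs need no exotic information sets. Rule 6 can be postponed to the last line, because the other rules are monotone in their information sets. For Łukasiewicz logic with rational endpoints, every set in the proof is then a Boolean combination of rational linear inequalities.

## 4. Completeness in dimension four for Gödel logic

We use Dummett's theorem [8]: a formula that has value 1 in every model of Gödel logic has value 1 under every evaluation in every Gödel algebra.

**Theorem 4.1.** *Assume Gödel logic. If $\Gamma\cup\{\gamma\}$ is a finite set of one-dimensional sentences, with arbitrary information sets, and $\Gamma\vDash\gamma$, then $\Gamma\vdash_4\gamma$.*

**Proof.** Let $\gamma=(\rho;T)$, and let $G$ be as in the previous proof. Given any model $M$, list $G$ as $\tau_0=\bot,\tau_1,\dots,\tau_m=\top$ in nondecreasing order of value. For each $i\ge1$, define a relation $R_i(s,t)$ and select formulas as follows.

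- If $\tau_{i-1}$ and $\tau_i$ have the same value in $M$, let $R_i$ be $s=t$. Select $\tau_{i-1}\to\tau_i$ and $\tau_i\to\tau_{i-1}$.
- Otherwise let $R_i$ be "$s<t$ or $t=1$". Select $(\tau_i\to\tau_{i-1})\to\tau_i$.

In any model, the formulas selected for $i$ have value 1 exactly when $R_i(\tau_{i-1},\tau_i)$ holds. Let $\theta_M$ be the $\sqcap$ of all selected formulas. It has value 1 in $M$.

For a formula $\chi$ selected for $i$, we have $\theta_M\preceq_4\chi$, and one step on at most four formulas gives the graph of $\chi$. So steps on the sets $\{\theta_M,\chi,\tau_{i-1},\tau_i\}$ give
$$\vdash_4[\theta_M<1\lor R_i(\tau_{i-1},\tau_i)].$$

Suppose that $s_0=0,s_1,\dots,s_m=1$ satisfy $R_i(s_{i-1},s_i)$ for all $i$. The map that sends the value of $\tau_i$ in $M$ to $s_i$ is well defined and fixes 0 and 1. It is strictly increasing, except that it may send a final segment to 1. Such a map preserves the Gödel connectives. Hence $s_0,\dots,s_m$ are the values of $\tau_0,\dots,\tau_m$ in some model.

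Let $T_i$ be the intersection of the information sets attached to $\tau_i$ in $\Gamma\cup\{(\rho;[0,1]\setminus T)\}$. Define
$$U_0=\{0\}\cap T_0,\qquad U_i=\{t\in T_i:R_i(s,t)\text{ for some }s\in U_{i-1}\}.$$
Since $\Gamma\vDash\gamma$, the previous paragraph shows that $1\notin U_m$. Steps on $\{\rho,\theta_M,\tau_{i-1},\tau_i\}$ prove successively
$$[\rho\in T\lor\theta_M<1\lor\tau_i\in U_i].$$
Using $[\top=1]$, we obtain $\Gamma\vdash_4[\rho\in T\lor\theta_M<1]$.

There are only finitely many formulas $\theta_M$. Let $\theta$ be their $\sqcup$. Steps on sets of the form $\{\rho,\eta,\eta',\eta\sqcup\eta'\}$ give $\Gamma\vdash_4[\rho\in T\lor\theta<1]$. But $\theta$ has value 1 in every model, so $\top\preceq_4\theta$ by Dummett's theorem and Lemma 2.1(c). Hence $\Gamma\vdash_4\gamma$. ∎

## 5. The constants cannot be lowered

Our lower bounds adapt the pebble-game method of [9]. A *limit assignment* on $X$ is a sequence $h=(h_N)$ of assignments on $X$. We identify two sequences if they eventually agree. We say that $h$ is good, or satisfies a sentence, if $h_N$ does so for all large $N$.

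A *$k$-family for $\Gamma$* is a nonempty set of good limit assignments, on sets of at most $k$ formulas, with the following properties.

- It is closed under restriction.
- Each member satisfies the sentences of $\Gamma$ whose components lie in its domain.
- Each member defined on fewer than $k$ formulas extends, within the family, to any further formula.

**Lemma 5.1.** *If $\Gamma\vdash_k\gamma$, then $\gamma$ is satisfied by every member of a $k$-family for $\Gamma$ whose domain contains the components of $\gamma$.*

**Proof.** Use induction on the proof. For Rule 5, restrict the member to the components of the conclusion, and then extend it to those of the premise. For Rule 7, use goodness. The other cases are immediate. ∎

**Theorem 5.2.** *For every continuous t-norm, the valid sentence $\bigl((A_1\&A_2)\to(A_2\&A_1);\{1\}\bigr)$ has no proof of dimension three.*

**Proof.** We use constant sequences with values in $\{0,1\}$, where the connectives are classical. Enumerate all formulas as $\sigma_1,\sigma_2,\dots$, with subformulas first, beginning with $A_1,A_2,A_1\&A_2,A_2\&A_1$. Let
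$$M_4=\{(a,b,p,q)\in\{0,1\}^4:p,q\le\min(a,b)\}.$$
This set is closed under coordinatewise majority of three tuples.

Given $M_i$, form $M'_{i+1}$ by appending to each tuple the value of $\sigma_{i+1}$, computed from the entries for its immediate subformulas. (For an atomic proposition, append 0.) Let $M_{i+1}$ be the closure of $M'_{i+1}$ under majority. Then $M_{i+1}$ projects onto $M_i$. Every subset of $\{0,1\}^2$ is closed under majority, so $M_{i+1}$ and $M'_{i+1}$ have the same projections onto pairs of coordinates.

Call an assignment on at most two formulas *allowed* if it is a restriction of a tuple in some $M_i$. Allowed assignments are good, by the last observation. Our family consists of the good assignments on at most three formulas all of whose restrictions to at most two formulas are allowed.

To extend an allowed assignment to a set $X$ of at most three formulas, we take any tuple of a large $M_i$ that extends it. This works unless $X$ consists of three distinct formulas $\sigma,\tau,\sigma\alpha\tau$. In that case, if $\sigma\alpha\tau$ is $\sigma_{i+1}$ with $i\ge4$, we take the tuple from $M'_{i+1}$. If it is $\sigma_3$ or $\sigma_4$, we can take a tuple of $M_4$ with $p=q=\min(a,b)$.

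So we have a 3-family. The assignment that gives $A_1\&A_2$ the value 1 and $A_2\&A_1$ the value 0 is allowed. Its extension gives the implication the value 0, and Lemma 5.1 applies. ∎

For the next two lower bounds, assume that the logic is not Gödel logic. Fix a block $\beta$ with $V=[0,1]$ or $V=[0,\infty)$, and let $e:V\to\beta\cup\{1\}$ be the inverse of its coordinate. Let $a\in(0,1)^n$ be such that $1,a_1,\dots,a_n$ are linearly independent over $\mathbb Q$.

We consider functions of $(x,\varepsilon)$, for $x\in\mathbb R^n$ close to $a$ and small $\varepsilon>0$, and identify two of them if they agree sufficiently near $(a,0)$. A *germ* is such a function that is either the constant 0 or has the form
$$e(m\cdot x+c+\lambda\varepsilon),\qquad m\in\mathbb Z^n,\quad c,\lambda\in\mathbb Z,$$
with the argument staying in $V$. Its *gradient* is $m$, and the constant 0 has gradient zero. If $m\neq0$, then $m\cdot a+c$ is irrational, and so lies in the interior of $V$.

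**Lemma 5.3.** *A connective applied pointwise to germs yields a germ, whose gradient lies in the span of the gradients of the arguments.*

**Proof.** Every expression $m\cdot x+c+\lambda\varepsilon$ has constant sign near $(a,0)$. The sign is that of $m\cdot a+c$, unless $m=0$ and $c=0$, when it is that of $\lambda$. So each minimum and maximum in the definitions of $\oplus,\ominus,\sqcap,\sqcup$ is resolved in the same way throughout.

If $0\in\beta$, then the constant 0 is $e(1)$. Otherwise it lies in a lower block, and combining it with a germ gives 0, or $1=e(0)$, or that germ. ∎

**Theorem 5.4.** *For every continuous t-norm other than that of Gödel logic, the valid sentence*
$$\bigl(((A_1\&A_2)\&A_3)\to(A_1\&(A_2\&A_3));\{1\}\bigr)$$
*has no proof of dimension four.*

**Proof.** We make conjunction slightly nonassociative, in a way that four formulas cannot detect. Take $n=3$ and $a_1+a_2+a_3<1$. Let $\Pi$ be the plane spanned by $(1,1,0)$ and $(0,0,1)$. Put $t(m)=\mu$ if $m=\mu(1,1,1)$, and $t(m)=0$ off this line. Note that $t$ is linear on each line through the origin. Let $\Theta$ be the permutation of germs that adds $t(m)\varepsilon$ to the argument of a germ with gradient $m$. It preserves gradients.

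We assign a germ $F_\sigma$, with gradient $m_\sigma$, to every formula $\sigma$. Let $F_{A_i}=e(x_i)$ for $i\le3$, give the other atomic propositions the germ 1, and let $F_{\neg\sigma}=f_\neg(F_\sigma)$. For a binary connective, let
$$F_{\sigma\alpha\tau}=\begin{cases}\Theta^{-1}f_\alpha(\Theta F_\sigma,\Theta F_\tau)&\text{if }m_\sigma,m_\tau\text{ span exactly }\Pi,\\ f_\alpha(F_\sigma,F_\tau)&\text{otherwise.}\end{cases}$$
Then $(A_1\&A_2)\&A_3$ receives $e(x_1+x_2+x_3-\varepsilon)$, while $A_1\&(A_2\&A_3)$ receives $e(x_1+x_2+x_3)$. So the implication receives $e(\varepsilon)$, which is less than 1.

For a subspace $U$, let $t_U=t$ if $U=\Pi$, and $t_U=0$ otherwise. Call $d:X\to\mathbb R$ *admissible* if the following holds. For every $Y\subseteq X$ whose gradients span a space $U$ of dimension at most two, there is $y\in\mathbb R^3$ with
$$d(\sigma)=m_\sigma\cdot y+t_U(m_\sigma)\qquad\text{for all }\sigma\in Y.\tag{3}$$
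An admissible $d$ defines a limit assignment. To obtain $h_N(\sigma)$, evaluate $F_\sigma$ at $(a,1/N)$ after adding $d(\sigma)/N$ to the argument of $e$. If $m_\sigma=0$, then $d(\sigma)=0$, and nothing is added. We show that these limit assignments, for $|X|\le4$, form a 4-family. Closure under restriction is clear.

*Goodness.* Let $Y\subseteq X$ consist of a formula and its immediate subformulas. By Lemma 5.3, the gradients of the subformulas already span the space $U$ of $Y$. Take $y$ from (3). If $U\ne\Pi$, then $h_N$ on $Y$ is obtained by evaluating the germs $F_\sigma$ at the common point $(a+y/N,1/N)$. If $U=\Pi$, it is obtained by evaluating the germs $\Theta F_\sigma$ there. In both cases the connective is respected.

*Extension.* Let $d$ be admissible on $X$, where $|X|\le3$, and let $\sigma\notin X$. If $m_\sigma=0$, put $d(\sigma)=0$. Otherwise, if $m_\sigma=\mu m_\tau$ for some $\tau\in X$, put $d(\sigma)=\mu d(\tau)$. In these cases, (3) for a set containing $\sigma$ follows by deleting $\sigma$ or replacing it with $\tau$.

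In the remaining case, at most one plane spanned by gradients from $X$ contains $m_\sigma$. This is because $|X|\le3$, so that two distinct such planes meet in the line of a gradient from $X$. If there is such a plane $U$, take $y$ from (3) for the set $\{\tau\in X:m_\tau\in U\}$, and define $d(\sigma)$ by (3). If there is none, put $d(\sigma)=0$.

Now let $Y\ni\sigma$ have a span $U'$ of dimension at most two. If $Y\setminus\{\sigma\}$ spans $U'$, then $U'=U$, and (3) holds. Otherwise $Y\setminus\{\sigma\}$ spans a space of dimension at most one that omits $m_\sigma$. On $Y\setminus\{\sigma\}$, the quantity $d(\tau)-t_{U'}(m_\tau)$ is then a linear function of $m_\tau$. We can extend this linear function so that it takes the required value at $m_\sigma$.

So we have a 4-family. Its members give the implication the values $e(1/N)<1$, and Lemma 5.1 applies. ∎

**Remark.** For Łukasiewicz logic, [1] also has a strong disjunction $\veebar$ as a primitive connective. Adding it changes none of our results. In Theorem 3.4 we have $\sigma\veebar\tau\sim_5\neg\sigma\to\tau$, and we put $\neg\sigma$ and $\neg\sigma\to\tau$ into $G$ whenever $\sigma\veebar\tau\in G$. The lower bounds need only that $\veebar$ preserves $\{0,1\}$ and satisfies Lemma 5.3.

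## 6. Dealing with arbitrary information sets

We begin with a simple upper bound.

**Lemma 6.1.** *If $\Gamma\cup\{\gamma\}$ consists of one-dimensional sentences in $A_1,\dots,A_n$, and $\Gamma\vDash\gamma$, then $\Gamma\vdash_{n+3}\gamma$.*

**Proof.** As in Lemma 2.1(a), the graph of each formula over $A_1,\dots,A_n$ is provable in dimension $n+3$. Use these graphs to convert each premise into an equivalent sentence with components $A_1,\dots,A_n$. One more step, using the graph of the component of $\gamma$, gives $\gamma$. ∎

Outside Gödel logic this bound is nearly optimal. Our example is a pigeonhole principle for the 2-adic valuation $\nu$ on the nonzero rationals.

**Theorem 6.2.** *Assume a continuous t-norm other than that of Gödel logic, and let $n\ge2$. There is a finite set $\Gamma\cup\{\gamma\}$ of one-dimensional sentences in $A_1,\dots,A_n$ such that $\Gamma\vDash\gamma$ but $\Gamma\nvdash_n\gamma$. Each information set in $\Gamma$ is a convergent sequence together with its limit, and the information set of $\gamma$ is a singleton.*

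**Proof.** Let $r=n^2$. For $0\le j<r$ and $1\le i\le n$, choose a vector $\ell_{ji}$ of $n$ positive integers whose $i$th entry is odd and whose other entries are even. Choose these vectors so that any $n$ of them are linearly independent. This can be done one vector at a time, since finitely many proper subspaces cannot cover a translate of $2\mathbb N^n$. Take $a$ as in Section 5, small enough that $\ell_{ji}\cdot a<1$ for all $j,i$.

Let $Z_j$ consist of 0 and all nonzero fractions $p/q$, in lowest terms, such that
$$p^2\le q\qquad\text{and}\qquad\nu(p/q)\not\equiv j\pmod r.$$
Since $|p/q|\le q^{-1/2}$, the set $Z_j$ is a sequence converging to 0, together with 0. If $z$ is a nonzero rational with $\nu(z)\not\equiv j$, then $3^{-N}z\in Z_j$ for all large $N$.

Let $\sigma_{ji}$ be a conjunction, under $\&$, in which the atomic propositions occur with the multiplicities given by $\ell_{ji}$. Let $\Gamma$ consist of the sentences
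$$\bigl(\sigma_{ji};\ \{e(\ell_{ji}\cdot a+z):z\in Z_j,\ 0<\ell_{ji}\cdot a+z<1\}\bigr),$$
and let $\gamma$ be $(A_1;\{e(a_1)\})$. The information sets have the stated form, because $e$ is continuous on $(0,1)$.

*The implication is valid.* Consider a model of $\Gamma$. Every $A_i$ occurs in every conjunction, and the conjunctions have values in $\beta$. So no $A_i$ has a value in a lower block. Let $x_i$ be the coordinate of the value of $A_i$ if that value lies in $\beta$, and let $x_i=0$ otherwise. Values above $\beta$ act as units on $\beta$. So, with $y=x-a$, the premises give $\ell_{ji}\cdot y\in Z_j$ for all $j,i$. By linear independence, $y\in\mathbb Q^n$.

Suppose $y\ne0$. Choose a nonzero entry $y_i$ of least valuation, and choose $j\equiv\nu(y_i)\pmod r$. By the parities of the entries of $\ell_{ji}$, the number $\ell_{ji}\cdot y$ is nonzero and has valuation $\nu(y_i)$. So it is not in $Z_j$, a contradiction. Hence $x=a$, and $\gamma$ holds.

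*There is no proof of dimension $n$.* Let $M_x$ be the model that gives $A_i$ the value $e(x_i)$ for $i\le n$, and gives all other atomic propositions the value 1. By Lemma 5.3, the value of each formula in $M_x$ is a germ that does not involve $\varepsilon$. The gradient of $\sigma_{ji}$ is $\ell_{ji}$.

For a set $X$ of at most $n$ formulas, let $I(X)$ be the set of pairs $(j,i)$ such that $\ell_{ji}$ lies in the span of at most $n-1$ gradients from $X$. It suffices to consider at most $n$ such spans, and each contains at most $n-1$ of our vectors. Hence
$$|I(X)|\le n(n-1)<r.$$
Call $y\in\mathbb Q^n$ *safe for $X$* if, for each $(j,i)\in I(X)$, either $\ell_{ji}\cdot y=0$ or $\nu(\ell_{ji}\cdot y)\not\equiv j\pmod r$.

Our family consists of the restrictions to $X$ of the sequences of models $M_{a+3^{-N}y}$, where $y$ is safe for $X$. These limit assignments are good, and the family is closed under restriction. If $\sigma_{ji}\in X$, then $(j,i)\in I(X)$, so the corresponding premise is satisfied.

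For the extension property, let $|X|<n$, let $y$ be safe for $X$, and let $X'=X\cup\{\sigma\}$. The gradients from $X$ span a proper subspace $U$, and $I(X)$ consists of the pairs with $\ell_{ji}\in U$. Choose $z\in\mathbb Q^n$ orthogonal to $U$, with $\ell_{ji}\cdot z\ne0$ whenever $\ell_{ji}\notin U$.

Replace $y$ by $y'=y+2^{-b}z$, where $b$ is a positive integer. This changes neither the limit assignment on $X$ nor the numbers $\ell_{ji}\cdot y$ for $(j,i)\in I(X)$. For the other pairs in $I(X')$ and all large $b$,
$$\nu(\ell_{ji}\cdot y')=\nu(\ell_{ji}\cdot z)-b.$$
Each such pair rules out one residue of $b$ modulo $r$. There are fewer than $r$ pairs, so some large $b$ makes $y'$ safe for $X'$. We therefore have an $n$-family for $\Gamma$.

Finally, $I(\{A_1\})$ is empty, because all entries of the $\ell_{ji}$ are positive and $n\ge2$. So $y=(1,0,\dots,0)$ is safe for $\{A_1\}$. The resulting limit assignment violates $\gamma$, and Lemma 5.1 applies. ∎

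Gödel logic also loses its bound once the premises may have two components.

**Theorem 6.3.** *Assume Gödel logic, and let $n\ge3$. There is an unsatisfiable finite set $\Gamma$ of two-dimensional sentences such that $\Gamma\nvdash_{n-1}(A_1;\emptyset)$.*

**Proof.** Choose subsets $Q_1,\dots,Q_n$ of $(0,1)$, each with $n-1$ points, so that $Q_i$ lies entirely below $Q_{i+1}$. Color the points of each $Q_i$ bijectively with $n-1$ colors. For $i<j$, let $\Gamma$ contain the sentence saying that $A_i\in Q_i$, that $A_j\in Q_j$, and that the two values have different colors. By the pigeonhole principle, $\Gamma$ is unsatisfiable.

Consider the models in which $A_i\in Q_i$ for all $i\le n$, and the other atomic propositions have value 1. On these models, each formula is identically 0, identically 1, or identically equal to one fixed $A_i$. In the last case we say that it *copies* $A_i$.

For $|X|\le n-1$, take the restrictions to $X$ of those models in which the atomic propositions copied by members of $X$ have distinct colors. If $|X|<n-1$ and a new formula copies a new $A_i$, we can give $A_i$ an unused color without changing any value on $X$. So these restrictions, viewed as constant sequences, form an $(n-1)$-family for $\Gamma$. Lemma 5.1 applies. ∎

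**Open problems.** Our proof of Theorem 3.4 gives no estimate of the size of the proofs. How large must five-dimensional proofs and their auxiliary formulas be? Does a constant dimension suffice for interval sentences about the weighted Łukasiewicz formulas of [1]? And which of $n+1$, $n+2$, and $n+3$ is the true worst case for one-dimensional sentences outside Gödel logic?

## 7. Related work

Fagin, Riegel, and Gray [1] ask how many dimensions are needed to *express* a sentence. Our question is different, since it arises even when the premises and the conclusion are one-dimensional. Badia, Fagin, and Noguera [2] extend the axiomatization to first-order and modal logics. Their completeness argument for a fixed domain also collects all subformulas into one sentence. We know of no earlier study of the dimension of MD-proofs.

The closest proof system is that of Atserias, Kolaitis, and Vardi [9], whose rules are join, projection, and weakening of constraints. They characterize refutations of bounded width by existential pebble games, and Lemma 5.1 adapts one direction of that characterization. In their system the variables are those of the given instance. Here Rule 3 can introduce any formula, so a lower bound must handle every function that the connectives define. The link between majority operations and binary constraints, used in Theorem 5.2, is standard [10].

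For sentences of the form $(\sigma;\{1\})$ in Łukasiewicz, Gödel, or product logic, some constant bound follows by simulating the Hilbert systems in Hájek's book [3]. Esteva, Godo, and Montagna [11] give a finite axiomatization for the logic of each continuous t-norm, with axioms that depend on the t-norm. These results concern the truth value 1. Rational Pavelka logic [3] handles bounds on truth values by adding truth constants, and Hähnle [12] handles them by mixed integer programming.

Our use of filters, ordinal sums, and embeddings of finite pieces of a chain follows the usual completeness proofs for fuzzy logics [3, 4, 13]. What Lemma 3.3 adds is that the embedding can respect prescribed unions of real intervals, given only consistency on triples. The formulas $\theta_M$ in Section 4 are a version of the chain normal forms for Gödel logic [14]. The construction in Theorem 5.4 is similar in spirit to that of Diamond and McKinsey [15], who showed that identities in two variables cannot axiomatize Boolean algebras.

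## 8. Conclusions

For interval sentences, the unbounded dimension in the completeness proof of [1] can be replaced by a constant. The optimal constant is four for Gödel logic and five for every other continuous t-norm. For one-dimensional sentences with arbitrary information sets, Gödel logic is the only continuous t-norm logic that has a constant bound. In all the others, convergent sequences of allowed values can already force a proof to use more dimensions than the problem has atomic propositions.
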